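\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\te}{\tilde e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{The critical income tail for optimal consumption\\ and investment with non-convex constraints}
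\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Cheridito and Hu solved the power utility consumption and investment problem with closed stochastic constraints for a bounded ratio of income to wealth. For relative risk aversion $\delta>1$, we determine how far the upper bound on this ratio can be relaxed, keeping the lower bound and their other assumptions. Let $\xi$ be the supremum of its positive part, and set $\rho=\delta-1$ for $\delta\le2$ and $\rho=\delta(3\delta-4)/(4\delta-4)$ for $\delta\ge2$. Their solution remains valid if $\E[\exp(\lambda\xi^\rho)]<\infty$ for all $\lambda>0$. If this holds only for some $\lambda>0$, there may be no optimal admissible strategy, even in a Black--Scholes market. We also give the exact tail condition that guarantees uniqueness for their BSDE among solutions bounded from below, and we find the critical exponents when only one of the two constraints is non-convex.

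\section{Introduction}

An investor with wealth $X_t$ earns income at rate $\te_tX_t$, consumes at rate $c_tX_t$ and trades in a possibly incomplete Brownian market. The aim is to maximize
$$
\E\Big[\int_0^T\alpha e^{-\beta t}u(c_tX_t)\,dt+e^{-\beta T}u(X_T)\Big],\qquad u(x)=\frac{x^{1-\delta}}{1-\delta},
$$
subject to closed stochastic constraints on the proportions of wealth consumed and invested. For bounded $\te$, Cheridito and Hu \cite[Theorem 4.5]{CH} express the value and all optimal strategies through a quadratic BSDE, whether or not the constraints are convex. In their concluding section they leave open whether, and in what sense, these strategies are optimal if $\te$ is unbounded.

We answer this question for $\delta>1$ and $\te$ bounded from below, under the remaining assumptions of \cite{CH}. The answer depends on the tail of $\xi=\esssup_t\te_t^+$ and on which constraint is non-convex. Set
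\begin{equation}\label{rho}
\rho_C=\min\Big\{\delta-1,\frac\delta2\Big\},\qquad \rho_P=\frac{\delta(3\delta-4)^+}{4(\delta-1)}.
\end{equation}
The critical exponent $\rho$ is as follows:
\begin{center}
\begin{tabular}{l|cc}
&convex investment set&general investment set\\ \hline
convex consumption set&$0$&$\rho_P$\\
general consumption set&$\rho_C$&$\max\{\rho_C,\rho_P\}$
\end{tabular}
\end{center}
If $\rho>0$ and $\E[\exp(\lambda\xi^\rho)]<\infty$ for all $\lambda>0$, the description of the value and the optimal strategies in \cite{CH} holds unchanged. Under the weaker condition
\begin{equation}\label{test}
\int_1^\infty\frac{-\log\p[\xi>b]}{b^{1+\rho}}\,db=\infty,
\end{equation}
their BSDE still has exactly one solution that is bounded from below, and their admissibility condition does not affect the value. If the table gives $0$, both statements hold with any positive exponent.

For $\rho>0$, our examples show that \eqref{test} cannot be weakened. Every tail bound that violates it is met by an income rate for which the BSDE has several such solutions and no admissible strategy is optimal. Moreover, the restriction to admissible strategies can be as costly as giving up any prescribed fraction of the initial wealth. One family of examples uses a fixed investment set in a Black--Scholes market. In the other the stock is not traded at all, and the failure is caused by a consumption set with two points.

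The martingale method of \cite{CH} comes from Hu et al.\ \cite{HIM}. Hu et al.\ \cite{HLT} extend it to unbounded data under convex constraints and exponential moment conditions. The uniqueness theorems we know of for unbounded quadratic BSDEs need a convex driver with restrictions on its dependence on $y$ \cite{BH2,DHR,WLGF}, a suitable perturbation of one \cite{FHT,WZF}, or structure in the data beyond integrability \cite{BR}. Here the driver can be non-convex at leading order in $z$, and it grows exponentially in $y$. Nutz \cite{Nutz} identifies the value process with the minimal solution of the Bellman equation under closed investment constraints, assuming that an optimal strategy exists. Frei et al.\ \cite{FMW} construct multiple solutions of a power utility BSDE when no bound is imposed on the solution. Our uniqueness proof builds on the change of variable of Kobylanski \cite{Kob}, which we let depend on the quadratic variation of the solutions. Condition \eqref{test} is reminiscent of T\"acklind's criterion \cite{Tack} for the heat equation.

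Section \ref{sec:model} describes the model. Section \ref{sec:unb} relates the extremal solutions of the BSDE to two classes of strategies. The positive results are proved in Section \ref{sec:light}, and the examples are constructed in Section \ref{sec:heavy}. Section \ref{sec:concl} discusses the assumptions.

\section{The model}\label{sec:model}

Fix $T>0$, and let $(\F_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $W$. The interest rate $r\ge0$ is constant, and the market price of risk $\theta$ is a bounded predictable process. Let $\alpha>0$, $\beta\in\mathbb R$, $\delta>1$ and $k=\delta-1$. As in \cite{CH}, a portfolio is described by the volatility $p$ that it gives to wealth, so that
$$
\frac{dX_t}{X_t}=p_t(dW_t+\theta_tdt)+(r+\te_t-c_t)dt,\qquad X_0=x>0.
$$
Products of vectors are inner products. The constraints are predictable random closed sets $C_t\subset\mathbb R$ and $P_t\subset\mathbb R^d$; incompleteness of the market is encoded in $P$. By the representation of decomposable sets in \cite{HU}, this is equivalent to the formulation with sequentially closed, $\mathcal P$-stable sets in \cite{CH}. We call $C$ or $P$ convex if its values are convex.

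\medskip\noindent{\bf Standing assumption.} There is a predictable selection $\bar s=(\bar c,\bar p)$ of $C\times P$ such that $\bar c>0$ and $\bar c$, $1/\bar c$, $\bar p$ are bounded. The predictable process $\te$ is bounded from below, and $\xi=\esssup_{t\le T}\te_t^+$ is finite a.s.
\medskip

The first condition is that of \cite{CH}. The second replaces boundedness of $\te$. We write $K$ and $\eps$ for positive constants that may change from line to line.

\begin{definition}
A strategy is a predictable selection $s=(c,p)$ of $C\times P$ with $c>0$ and $\int_0^T(c_t+|p_t|^2)dt<\infty$ a.s. Set $D_t=e^{-\beta t}(X_t/x)^{-k}$, and define the cost of $s$ at a stopping time $\tau$ by
$$
J_\tau(s)=D_\tau^{-1}\,\E\Big[\int_\tau^T\alpha c_t^{-k}D_t\,dt+D_T\,\Big|\,\F_\tau\Big],\qquad J=J_0.
$$
The strategy is admissible if $J(s)<\infty$ and $D$ is of class {\rm(D)}. We denote the set of all strategies by $\cS$ and the set of admissible ones by $\cA$.
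\end{definition}

This is the admissibility condition of \cite[Definition 4.4]{CH}. Expected utility equals $-x^{-k}J(s)/k$, so the problem is to minimize $J$. In terms of $L=-Y$, the BSDE of \cite{CH} reads
\begin{equation}\label{bsde}
dL_t=\big(\phi_t(Z_t)+g_t(L_t)\big)dt+Z_tdW_t,\qquad L_T=0,
\end{equation}
where
\begin{align*}
\phi_t(z)&=\max_{p\in P_t}\Big(kp(z+\theta_t)-\frac{k\delta}2|p|^2\Big)-\frac12|z|^2,\\
g_t(l)&=k(r+\te_t)+\beta-\min_{c\in C_t,\,c>0}\big(\alpha c^{-k}e^{-l}+kc\big).
\end{align*}
A solution has $L$ continuous and adapted, $Z$ predictable and $\int_0^T|Z_t|^2dt<\infty$ a.s. The maximizers $p$ are the points of $P_t$ nearest to $(z+\theta_t)/\delta$. Comparison with $\bar s$ shows that the optimizers satisfy
\begin{equation}\label{opt}
\alpha c^{-k}e^{-l}+kc\le K(1+e^{-l}),\qquad
\delta|p|\le\begin{cases}2|z|+K&\text{in general,}\\ |z|+K&\text{if $P$ is convex.}\end{cases}
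\end{equation}
In particular, $|\phi_t(z)-\phi_t(z')|\le K(1+|z|+|z'|)|z-z'|$.

We call a strategy {\bf associated} with a solution $L$ if $c_t$ and $p_t$ are optimizers in $g_t(L_t)$ and $\phi_t(Z_t)$ for a.e.\ $(t,\omega)$. This is the optimality condition of \cite{CH}. Associated strategies exist by measurable selection and \eqref{opt}.

For a solution $L$ and any strategy $s$, put
$$
S=De^L,\qquad N_t=S_t+\int_0^t\alpha c_v^{-k}D_v\,dv,\qquad\kappa=\alpha c^{-k}e^{-L}.
$$
It\^o's formula gives
\begin{equation}\label{N}
dN_t=S_t\big[(Z_t-kp_t)dW_t+A_tdt\big],\qquad dS_t=dN_t-\kappa_tS_tdt,
\end{equation}
where $A_t\ge0$ is the sum of the amounts by which $p_t$ and $c_t$ miss the optima in $\phi_t(Z_t)$ and $g_t(L_t)$. So $A=0$ exactly for the associated strategies. By localization and Fatou's lemma,
\begin{equation}\label{ver}
D_\tau J_\tau(s)\le S_\tau+\E\Big[\int_\tau^TS_tA_t\,dt\,\Big|\,\F_\tau\Big].
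\end{equation}
Equality holds if $J(s)<\infty$ and $S$ is of class (D). This is the case if $s\in\cA$ and $L$ is bounded from above.

\section{Unbounded income}\label{sec:unb}

In this section we make no assumption on the tail of $\xi$. We localize in the spirit of Briand and Hu \cite{BH1}. Fix $b_0\ge1$ with $\p[\xi>b_0]<1/2$, and for $b\ge b_0$ let
$$
T_b=\inf\{t:\p[\xi>b\mid\F_t]\ge1/2\}\wedge T.
$$
These stopping times increase with $b$, and $\te_t\le b$ for a.e.\ $t\le T_b$. By Doob's inequality,
\begin{equation}\label{Tb}
\p[T_b<T]\le2\,\p[\xi>b].
\end{equation}
Constants do not depend on $b$ unless this is indicated.

\begin{lemma}\label{lem:bound}
One has $J_\tau(\bar s)\le K$ for all stopping times $\tau$, and $J_\tau(s)\ge\eps b^{-\delta}$ for all $s\in\cS$ and $\tau\le T_b$. If $J(s)<\infty$, then $D$ is of class {\rm(D)} on $[0,T_b]$.
\end{lemma}

\begin{proof}
The first bound follows from the standing assumption. For the second, let
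$$
\hat X_t=\frac{X_t}{X_\tau}\exp\Big(-\int_\tau^t(r+\te_v)dv\Big),\qquad H_t=\frac{\cE(-\theta\cdot W)_t}{\cE(-\theta\cdot W)_\tau},\qquad t\ge\tau.
$$
Then $H\hat X+\int_\tau^\cdot Hc\hat X\,dt$ is a positive local martingale starting from $1$. Since $\theta$ is bounded, the inequalities of Markov and Doob show that
$\int_\tau^Tc\hat X\,dt+\hat X_T\le K$ with $\F_\tau$-conditional probability at least $3/4$. With conditional probability at least $1/4$, one also has $\xi\le b$, and then $D_t/D_\tau\ge\eps\hat X_t^{-k}$ for $t\le\tau+1/b$. On this event, $D_T/D_\tau\ge\eps K^{-k}$ if $\tau+1/b\ge T$. Otherwise Jensen's inequality yields
$$
\int_\tau^{\tau+1/b}(c_t\hat X_t)^{-k}dt\ge b^{-1}(Kb)^{-k}=K^{-k}b^{-\delta}.
$$
This proves the second bound. It implies $\eps b^{-\delta}D_\tau\le\E[\int_0^T\alpha c^{-k}D\,dt+D_T\mid\F_\tau]$ for $\tau\le T_b$, which gives the last assertion.
\end{proof}

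\begin{lemma}\label{lem:local}
Let $\zeta=T_b$, and let $\Xi$ be bounded and $\F_\zeta$-measurable. The differential equation in \eqref{bsde} has a bounded solution $L$ on $[0,\zeta]$ with $L_\zeta=\Xi$. For every such solution, every $\tau\le\zeta$ and every strategy of finite cost,
\begin{equation}\label{local}
D_\tau e^{L_\tau}\le\E\Big[\int_\tau^\zeta\alpha c_t^{-k}D_t\,dt+D_\zeta e^\Xi\,\Big|\,\F_\tau\Big].
\end{equation}
A strategy that is associated with $L$ on $(\tau,\zeta]$ and equals $\bar s$ elsewhere has finite cost and gives equality.
\end{lemma}

\begin{proof}
By Kobylanski \cite{Kob}, a BSDE with bounded terminal value has a bounded solution if its driver is continuous in $(l,z)$ and bounded in modulus by $K(1+|z|^2)$. Apply this to $1_{\{t\le\zeta\}}(\phi_t(z)+g_t(l\vee-n))$. The drift of $L$ is at most $K_b(1+|Z|^2)$, with $K_b$ independent of $n$. So $\exp(-2K_b(L_t-K_bt))$ is a bounded submartingale, and $L\ge-\|\Xi\|_\infty-K_bT$. For large $n$ the truncation is therefore inactive.

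Inequality \eqref{local} follows from \eqref{N} and the class (D) property in Lemma \ref{lem:bound}. For the last strategy, $N$ is a positive local martingale on $[\tau,\zeta]$, which gives the reverse inequality. As $\Xi$ and $J_\zeta(\bar s)$ are bounded, it also shows that the cost is finite.
\end{proof}

The next result is a version of the minimality theorem of \cite{Nutz} for our two classes of strategies.

\begin{proposition}\label{prop:ext}
Equation \eqref{bsde} has solutions $\underline L\le\overline L\le K$ such that every solution that is bounded from above lies between them, and $\underline L\ge-\delta\log b-K$ on $[0,T_b]$. Moreover,
$$
\min_{\cS}J=\exp(\underline L_0),\qquad\inf_{\cA}J=\exp(\overline L_0),
$$
and the minimum is attained exactly by the strategies associated with $\underline L$.
\end{proposition}

\begin{proof}
Let $\cB$ be the set of strategies for which $c$, $1/c$ and $\int_0^T|p|^2dt$ are bounded. For these, $\sup_tD_t$ is integrable, so $\cB\subset\cA$. Let $\cK$ be $\cS$ or $\cB$, and put $U_\tau=\essinf_{s\in\cK}J_\tau(s)$. Fix $\zeta=T_b$. By Lemma \ref{lem:bound}, $\Xi=\log U_\zeta$ is bounded. Let $L$ be given by Lemma \ref{lem:local}. We claim that $U_\tau=e^{L_\tau}$ for all $\tau\le\zeta$.

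Given $s\in\cK$, replace it by $\bar s$ on $[0,\tau]$ and on the event $\{J_\tau(s)>J_\tau(\bar s)\}$. The new strategy is in $\cK$, its cost is finite, and $J_\tau$ has not increased. Since $J_\zeta\ge e^\Xi$ on $\cK$, inequality \eqref{local} yields $e^{L_\tau}\le U_\tau$.

Conversely, $\cK$ is stable under pasting, so there are $s^i\in\cK$ with $K\ge J_\zeta(s^i)\downarrow U_\zeta$. Let $s^*$ be the strategy in the last sentence of Lemma \ref{lem:local}, with corresponding process $D^*$, and set $\tau_i=\inf\{t\ge\tau:\int_\tau^t|Z|^2dv\ge i\}\wedge\zeta$. Follow $s^*$ until $\tau_i$, and continue with $\bar s$ if $\tau_i<\zeta$ and with $s^i$ otherwise. By \eqref{opt}, this strategy is in $\cK$. Its cost at $\tau$ is at most
$$
e^{L_\tau}+(D^*_\tau)^{-1}\E\big[KD^*_{\tau_i}1_{\{\tau_i<\zeta\}}+D^*_\zeta(J_\zeta(s^i)-U_\zeta)\mid\F_\tau\big].
$$
The conditional expectation tends to $0$ in $L^1$ because $D^*$ is of class (D) on $[0,\zeta]$. This proves the claim.

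The solutions obtained for different $b$ are thus consistent. By \eqref{Tb}, they define a solution of \eqref{bsde}, which we call $\underline L$ for $\cK=\cS$ and $\overline L$ for $\cK=\cB$. The bounds come from Lemma \ref{lem:bound}.

For any solution $L$, applying \eqref{ver} to an associated strategy gives $L\ge\underline L$. If $L$ is bounded from above, equality in \eqref{ver} gives $e^{L_\tau}\le J_\tau(s)$ for all $s\in\cA\supset\cB$. Hence $L\le\overline L$, and $\inf_\cA J=\exp(\overline L_0)$. Finally, take $L=\underline L$. If $J(s)<\infty$, then $S_\tau\le D_\tau J_\tau(s)$ shows that $S$ is of class (D). So \eqref{ver} and its equality case show that $s$ is optimal in $\cS$ if and only if $A=0$.
\end{proof}

\section{Light tails}\label{sec:light}

\begin{theorem}\label{thm:pos}
Let $\rho>0$. Assume that $C$ is convex or $\rho\ge\rho_C$, and that $P$ is convex or $\rho\ge\rho_P$.
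\begin{itemize}
\item[\rm(a)] If \eqref{test} holds, then \eqref{bsde} has a unique solution $L$ that is bounded from above. The optimal expected utility is $-x^{-k}e^{L_0}/k$ over both $\cA$ and $\cS$. A strategy is optimal in $\cS$ if and only if it is associated with $L$.
\item[\rm(b)] If $\E[\exp(\lambda\xi^\rho)]<\infty$ for all $\lambda>0$, then \eqref{test} holds and every associated strategy is admissible. So optimal admissible strategies exist, and they are exactly the associated ones.
\end{itemize}
\end{theorem}

The tail conditions become weaker as $\rho$ decreases, and $\rho_C,\rho_P<\delta$. So we may assume $\rho<\delta$ and define $a>0$ by
\begin{equation}\label{a}
\rho=\frac{\delta a}{1+a}.
\end{equation}
Then $\rho\ge\rho_C$ means $a\ge\min\{1,k\}$, and $\rho\ge\rho_P$ means $1+a\ge4k/\delta$. Fix $K_0>0$ such that, for every $b$, the processes $\underline L-\log2$ and $\overline L$ stay in
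$$
I_b=[-\delta\log b-K_0,\,K_0]
$$
on $[0,T_b]$. Both parts of the theorem follow from one estimate.

\begin{lemma}\label{lem:key}
There are constants $K_*,\eps_*>0$ with the following property. Let $\cJ$ be a finite non-empty set of positive integers with largest element $n$. Let $b_j\ge b_0$, $j\in\cJ$, be non-decreasing with
\begin{equation}\label{levels}
\log b_j\le2^j,\qquad\p[\xi>b_j]\le\exp(-K_*2^j).
\end{equation}
Let $L^1\ge L^2$ solve the differential equation in \eqref{bsde} on $[0,T_{b_n}]$. Suppose that both stay in $I_{b_j}$ on $[0,T_{b_j}]$ for all $j\in\cJ$, and that $L^1_T=L^2_T$ on $\{T_{b_n}=T\}$. Then
\begin{equation}\label{key}
L^1_0-L^2_0\le\frac1{e^{\Lambda^*}-1}+\sum_{j\in\cJ}e^{-2^j},\qquad\text{where}\quad\Lambda^*=\eps_*\sum_{j\in\cJ}2^jb_j^{-\rho}.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: a weight on $I_b$.} Let
$$
m(l)=\max\{e^{al},\,b^{-\delta}e^{-l}\}.
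$$
By \eqref{a}, both terms equal $b^{-\rho}$ at $l_*=-(\rho/a)\log b\in I_b$. Define $\psi$ by $\psi(l_*)=0$ and
$$
\psi'(l)=m(l)\int_{l_*}^l\frac{F(y)}{m(y)}\,dy,\qquad F(l)=b^{-\rho}(1+|l-l_*|)+m(l)^2.
$$
Then $\psi$ is of class $C^2$, and $\psi'$ has the sign of $l-l_*$. One has $m\le K$ on $I_b$, $\int_{I_b}m\le K$ and $m(l)\ge b^{-\rho}e^{(a\wedge1)|l-l_*|}$. Hence $\int_{I_b}F/m\le K$, and on $I_b$,
\begin{equation}\label{psi}
0\le\psi\le Km,\qquad|\psi'|\le Km,\qquad\psi''+\psi'-(1+a)(\psi')^+=F.
\end{equation}

Suppose that $\te_t\le b$ and $l\in I_b$. Let $c$ be a minimizer in $g_t(l)$ and $\kappa=\alpha c^{-k}e^{-l}$. We claim that
\begin{equation}\label{gpsi}
\psi'(l)\,g_t(l)\ge-K(1+\kappa).
\end{equation}
For $l\le l_*$, use $g_t(l)\le K+k(b-c)^+$ and $b^{-\delta}(b-c)^+\le c^{-k}$, which gives $m(l)(b-c)^+\le\kappa/\alpha$. For $l\ge l_*$, one has $-g_t(l)\le K+\kappa+kc$, so it suffices to show $e^{al}c\le K(1+\kappa)$. By \eqref{opt}, $ce^l\le K$. This settles the case $a\ge1$. It also settles the case $a\ge k$, because $e^{kl}c=(ce^l)^\delta\kappa/\alpha$. In the remaining case $C$ is convex. Then either $c\le\bar c_t$, or $c$ can be decreased within $C_t$ and the first order condition gives $c\le\kappa$.

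\medskip
{\it Step 2: a change of variable.} Introduce the clock $V_t=\int_0^t(|Z^1|^2+|Z^2|^2)dv$, and write $\dot V$ for its density. Let $\psi_j$ be the weight for $b_j$, and set
$$
w_j(v)=\sin(\pi2^{-j}v)1_{[2^j,2^{j+1}]}(v),\qquad
h(v,l)=1-\eps_0\sum_{j\in\cJ}w_j(v)^2\psi_j(l),\qquad
\Theta(v,l)=\int_0^l\frac{dy}{h(v,y)}.
$$
The constant $\eps_0$ is so small that $\eps_0\psi_j\le1/2$ on $I_{b_j}$; it will be decreased once more below.

Let $\zeta=T_{b_i}$, where $i$ is the first $j\in\cJ$ with $V_{T_{b_j}}\le2^{j+1}$, and let $\zeta=T_{b_n}$ if there is none. This is a stopping time. If $t\le\zeta$, $j\in\cJ$ and $V_t\le2^{j+1}$, then $t\le T_{b_j}$. So on $[0,\zeta]$, Step 1 applies to whichever weight is active, and $1/2\le h(V_t,\cdot)\le1$ on an interval containing $0$, $L^1_t$ and $L^2_t$.

For $\nu=1,2$, put $\tilde Z^\nu=Z^\nu/h(V,L^\nu)$. By It\^o's formula,
$d\Theta(V,L^\nu)=f_t(L^\nu,\tilde Z^\nu)dt+\tilde Z^\nu dW$, where
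$$
f_t(l,z)=\frac{\phi_t(hz)+g_t(l)}h-\frac{h_l}2|z|^2+\Theta_v\dot V_t,
$$
and $h$, $h_l$, $\Theta_v$ are evaluated at $(V_t,l)$. In $z$, this function satisfies the same local Lipschitz estimate as $\phi$. Let $z$ be whichever of $\tilde Z^1,\tilde Z^2$ has the larger norm, so that $\dot V/2\le|z|^2\le4\dot V$. Set $\Delta=L^1-L^2$ and $\tilde\Delta=\Theta(V,L^1)-\Theta(V,L^2)$. Then $\Delta\le\tilde\Delta\le2\Delta$, $\tilde\Delta_0=\Delta_0$ and
\begin{equation}\label{lin}
d\tilde\Delta=\big(f_t(L^1,z)-f_t(L^2,z)\big)dt+(\tilde Z^1-\tilde Z^2)(dW-\eta\,dt)
\end{equation}
for a predictable process $\eta$ with $|\eta|^2\le K(1+\dot V)$.

As a function of $l$, $f_t$ is locally Lipschitz and is a maximum over $(c,p)$ of $C^1$ functions. Its derivative can therefore be computed a.e.\ with $(c,p)$ frozen at optimizers in $g_t(l)$ and $\phi_t(hz)$. If no weight is active, it equals $\kappa\ge0$. If $2^j<V_t<2^{j+1}$ with $j\in\cJ$, then, omitting the index $j$,
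$$
\partial_lf_t=\eps_0w^2\Big[\frac{\psi''+\psi'}2|z|^2-\frac{\psi'}{h^2}\Big(\frac{k\delta}2|p|^2-kp\theta_t-g_t(l)\Big)\Big]+\frac\kappa h+\frac{2\eps_0ww'\psi}{h^2}\dot V_t.
$$
By \eqref{opt} and the hypothesis on $P$,
$$
0\le\frac{k\delta}{h^2}|p|^2\le(1+a)|z|^2+K(1+|z|).
$$
Together with \eqref{psi} and \eqref{gpsi}, this gives
$$
\partial_lf_t\ge\frac{\eps_0}2w^2F|z|^2-K\eps_0w^2m|z|-K\eps_0|ww'|\,m|z|^2-K\eps_0(1+\kappa)+\kappa,
$$
with $K$ independent of $\eps_0$. Choose $\eps_0\le1/K$, so that the terms in $\kappa$ can be dropped. By Young's inequality, the second and third terms are absorbed by the summand $m^2$ of $F$, up to an error $K(1+w'^2|z|^2)$. Hence
$$
\partial_lf_t\ge\frac{\eps_0}4w^2b^{-\rho}(1+|l-l_*|)\dot V_t-K(1+w'^2\dot V_t).
$$
We integrate this over $[L^2,L^1]$ and use $\int_{L^2}^{L^1}(1+|l-l_*|)dl\ge\Delta+\Delta^2/4$. The process
$$
\Gamma_t=Kt+K\sum_{j\in\cJ}\int_0^{V_t}w_j'(v)^2dv
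$$
is bounded independently of $\cJ$, since $\int w_j'^2\le\pi^22^{-j}$. So \eqref{lin} shows that, for a small constant $\eps_*$, the process $\hat\Delta=e^\Gamma\tilde\Delta$ satisfies
\begin{equation}\label{ric}
d\hat\Delta\ge(\hat\Delta+\hat\Delta^2)\,d\Lambda+e^\Gamma(\tilde Z^1-\tilde Z^2)(dW-\eta\,dt),\qquad
\Lambda_t=2\eps_*\sum_{j\in\cJ}b_j^{-\rho}\int_0^{V_t}w_j^2\,dv.
\end{equation}

\medskip
{\it Step 3: comparison.} The process $\Lambda$ reaches $\Lambda^*$ when $V$ reaches $2^{n+1}$. So $\mu=1/(e^{\Lambda^*-\Lambda}-1)$ explodes at that time, and before it, $d\mu=(\mu+\mu^2)d\Lambda$. On $[0,\zeta]$, $\hat\Delta$ is bounded by a constant depending on $b_n$. Let $\tau$ be the minimum of $\zeta$ and the first time at which $\mu$ is at least this constant. Then $V_\tau\le2^{n+1}$, so $\q=\cE(\eta\cdot W)_\tau\cdot\p$ is a probability measure. By \eqref{ric} and Tanaka's formula, $(\hat\Delta-\mu)^+$ is a bounded $\q$-submartingale on $[0,\tau]$.

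Its value at $\tau$ vanishes outside the events
$$
B_j=\{\tau=T_{b_j}<T,\ V_\tau\le2^{j+1}\},\qquad j\in\cJ.
$$
On $B_j$ it is at most $K(1+\log b_j)\le K2^j$. If the density process is stopped when $V$ exceeds $2^{j+1}$, its second moment is at most $\exp(K2^j)$. So the Cauchy--Schwarz inequality, \eqref{Tb} and \eqref{levels} give $\q[B_j]\le2\exp((K-K_*)2^{j-1})$. For large $K_*$, it follows that
$(\Delta_0-\mu_0)^+\le\sum_{j\in\cJ}e^{-2^j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
(a) Let $\Phi(b)=-\log\p[\xi>b]$ and $b_j=\min\{b\ge b_0:\Phi(b)\ge K_*2^j\}$. By Fubini's theorem and \eqref{test},
$$
\sum_{j\ge1}2^jb_j^{-\rho}=\rho\int_{b_0}^\infty\sum_{j\ge1}2^j1_{\{K_*2^j\le\Phi(b)\}}\frac{db}{b^{1+\rho}}
\ge\rho\int_{b_0}^\infty\Big(\frac{\Phi(b)}{K_*}-2\Big)\frac{db}{b^{1+\rho}}=\infty.
$$
The indices with $\log b_j>2^j$ contribute a finite amount to this sum. So there are sets $\cJ$ satisfying \eqref{levels} for which both $\min\cJ$ and $\Lambda^*$ are arbitrarily large. Lemma \ref{lem:key} then gives $\overline L_0=\underline L_0$.

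By linearization, $\Delta=\overline L-\underline L$ satisfies $d\Delta=\chi\Delta\,dt+(\overline Z-\underline Z)(dW-\eta\,dt)$ with $\int_0^T(|\chi|+|\eta|^2)dt<\infty$ a.s. So $\Delta\exp(-\int_0^\cdot\chi\,dt)\,\cE(\eta\cdot W)$ is a non-negative local martingale starting from $0$, and $\Delta=0$. The assertions now follow from Proposition \ref{prop:ext}.

(b) Here $\Phi(b)/b^\rho\to\infty$, which implies \eqref{test}. Fix $M\ge1$ with $\eps_*M>2\delta/\rho$, and put $b_j=(2^j/M)^{1/\rho}$ and $\zeta_j=T_{b_j}$. Then \eqref{levels} holds for all large $j$. Let $s$ be associated with $L$; it has finite cost.

For large $n$, let $L'$ be a bounded solution on $[0,\zeta_n]$ with terminal value $L_{\zeta_n}-1_{\{\zeta_n<T\}}\log2$. Applying Lemma \ref{lem:local} to both solutions shows that $L-\log2\le L'\le L$. Applying \eqref{local} to $L'$ and $s$ shows that
$$
e^{L'_0}\le e^{L_0}-\tfrac12\pi_n,\qquad\text{where}\quad\pi_n=\E[S_{\zeta_n}1_{\{\zeta_n<T\}}].
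$$
Now use Lemma \ref{lem:key} with $\cJ=\{j:n/2\le j\le n\}$. It yields
$$
\pi_n\le K(L_0-L'_0)\le K\big(e^{-\eps_*Mn/2}+e^{-2^{n/2}}\big).
$$
By the choice of $M$, $\sum_nb_{n+1}^\delta\pi_n<\infty$. The process $S$ is a supermartingale, and $D\le Kb_{n+1}^\delta S$ on $[0,\zeta_{n+1}]$. So for every stopping time $\tau$,
$$
\E[D_\tau1_{\{\tau>\zeta_i\}}]\le K\sum_{n\ge i}b_{n+1}^\delta\E[S_\tau1_{\{\zeta_n<\tau\le\zeta_{n+1}\}}]\le K\sum_{n\ge i}b_{n+1}^\delta\pi_n.
$$
This tends to $0$ as $i\to\infty$, uniformly in $\tau$. By Lemma \ref{lem:bound}, $D$ is of class (D) on each $[0,\zeta_i]$. Hence it is of class (D) on $[0,T]$.
\end{proof}

\section{Heavy tails}\label{sec:heavy}

Now consider a Black--Scholes market, so that $d=1$ and $\theta$ is constant. The parameters $\theta$, $r$, $\alpha$, $\beta$ and $T$ are arbitrary. We treat two cases:
\begin{itemize}
\item[(I)] $\delta>4/3$, $\rho=\rho_P$, $C_t=\mathbb R$ and $P_t=\{0\}\cup\{i!:i\ge1\}$.
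\item[(II)] $\delta>1$, $\rho=\rho_C$ and $P_t=\{0\}$. The set $C_t$ is constructed along with the income. At each time it is either $\mathbb R$ or a two-point set containing $1$.
\end{itemize}
In both we take $\bar s=(1,0)$. The number $a$ in \eqref{a} is $4k/\delta-1$ in case (I) and $\min\{1,k\}$ in case (II).

\begin{theorem}\label{thm:neg}
{\rm(a)} Let $\vartheta\in(0,1)$, and let $\Phi:[1,\infty)\to[0,\infty)$ be non-decreasing with
$$
\int_1^\infty\Phi(b)\,b^{-1-\rho}\,db<\infty.
$$
In each of the cases {\rm(I)} and {\rm(II)} there is a model satisfying the standing assumption, with $\p[\xi>b]\le e^{-\Phi(b)}$ for all large $b$, in which $\inf_\cA J$ is not attained and
$$
\min_\cS J\le\vartheta\inf_\cA J.
$$
In particular, \eqref{bsde} has two different solutions that are bounded from above.

{\rm(b)} In case {\rm(I)}, and in case {\rm(II)} with $\delta<2$, there is a model satisfying the standing assumption, with $\E[\exp(\lambda\xi^\rho)]<\infty$ for some $\lambda>0$, in which $\inf_\cA J$ is not attained.
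\end{theorem}

The inequality in (a) says that some strategy started from wealth $\vartheta^{1/k}x$ does better than every admissible strategy started from $x$. It obeys the same constraints and keeps wealth positive.

\begin{proof}
{\it Step 1: the construction.} Let $b_1\le b_2\le\dots$ tend to infinity, with $b_1$ larger than a constant depending only on the parameters. Set $u_j=b_j^{-\rho/a}$, so that
$$
u_j^a=b_j^{-\delta}/u_j=b_j^{-\rho}.
$$
In case (II) we also require
\begin{equation}\label{time}
\sum_ju_j\le\alpha T/8.
\end{equation}
The constants below do not depend on the sequence $(b_j)$.

We construct $U=e^L$ forward in time from $U_0=u_1$, by prescribing $Z$, $\te$ and $C$. Where $C_t=\mathbb R$, the minimizer in $g_t(L_t)$ is $c_t=\kappa_t=(\alpha/U_t)^{1/\delta}$, and
\begin{equation}\label{gfree}
g_t(L_t)=k(r+\te_t)+\beta-\delta(\alpha/U_t)^{1/\delta}.
\end{equation}
We call the income {\it neutral} if this expression is zero. The construction runs through cycles $j=1,2,\dots$ Cycle $j$ starts at $U=u_j$ and consists of a rise followed by a fall. We take $C_t=\mathbb R$ except during the falls of case (II).

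\smallskip
{\it Rise.} The income is neutral and $Z=-z_j$ for a large constant $z_j>|\theta|$. The unique maximizer in $\phi(Z)$ is $p=0$, and $dU=UZ\,dW$. The rise succeeds when $U$ hits $2u_j$. It fails if, before that, $U$ hits $b_j^{-\delta}$ or the time $2^{-j}T/8$ has elapsed.

\smallskip
{\it Fall in case {\rm(I)}.} The income is neutral and $Z=\delta\,i!\,(1/2+1/i)-\theta$ for a large integer $i=i_j$. The unique point of $P$ nearest to $(Z+\theta)/\delta$ is $p=i!$. Thus
\begin{equation}\label{fall}
\phi(Z)=\frac{k\delta p^2}i-\frac{Z^2}2=-\Big(\frac12-\chi_i\Big)Z^2,\qquad\text{where }\chi_i\to0\text{ and }\frac pZ\to\frac2\delta\text{ as }i\to\infty.
\end{equation}
The fall succeeds when $U$ hits $u_{j+1}$. It fails if, before that, $U$ hits $1$ or the time $2^{-j}T/8$ has elapsed.

\smallskip
{\it Fall in case {\rm(II)}.} Take $Z=0$, $\te=-r-\beta/k$ and $C_t=\{1,c_t\}$, where $c_t$ is the larger root of
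$$
\alpha c^{-k}+kcU_t=\alpha.
$$
As $U_t\le2u_1$ is small, this root exists and lies between $\alpha/(2kU_t)$ and $\alpha/(kU_t)$. At $c=1$ the left side equals $\alpha+kU_t$. So $c_t$ is the unique minimizer, and $dU=-\alpha\,dt$. The fall ends when $U=u_{j+1}$. It always succeeds and lasts at most $2u_j/\alpha$.

\smallskip
Let $E_j$ be the event that cycle $j$ is reached. Let $\tau_j$ be its starting time on $E_j$ and $T$ otherwise. Since $U$ is a positive martingale during a rise, each rise succeeds with conditional probability at most $1/2$. So $\p[E_j]\le2^{1-j}$, and a failure occurs a.s. By the time limits and \eqref{time}, it occurs by time $T/2$.

After the failure, set $Z=0$ and let $U^{1/\delta}$ move linearly to the value $1$ at time $T$. By \eqref{gfree}, this is achieved with the income given by
$$
k(r+\te_t)+\beta=\dot L_t+\delta(\alpha/U_t)^{1/\delta}-\phi(0),\qquad\text{where}\quad0\le\dot L_t\le\frac{2\delta}T\,U_t^{-1/\delta}.
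$$
We have obtained a solution $L\le0$ of \eqref{bsde} with $-K\le\te\le K_1U^{-1/\delta}$ for a constant $K_1\ge1$. Outside $E_j$, one has $U\ge b_j^{-\delta}$ on all of $[0,T]$. Therefore
\begin{equation}\label{tail}
\p[\xi>K_1b_j]\le2^{1-j}.
\end{equation}

\medskip
{\it Step 2: the associated strategies.} We show that, if $z_j$ and $i_j$ are large enough, every associated strategy satisfies
\begin{equation}\label{mass}
\E[S_{\tau_j}1_{E_j}]\ge u_1\prod_{n<j}(1-K_2b_n^{-\rho})
\end{equation}
for a constant $K_2$. Consider a rise or fall of cycle $j$ that starts at $\tau$ and ends at $\tau'$. By \eqref{N} and Girsanov's theorem,
$$
\E[S_{\tau'}1_{\rm success}\mid\F_\tau]=S_\tau\,\E_\q\Big[\exp\Big(-\int_\tau^{\tau'}\kappa\,dt\Big)1_{\rm success}\,\Big|\,\F_\tau\Big],
$$
where under $\q$ the process $W$ has the constant drift $Z-kp$ during the phase. It suffices to bound the last factor from below by $1-Kb_j^{-\rho}$.

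During a rise, $L$ has $\q$-drift $Z^2/2$, and $\kappa$ is bounded independently of $z_j$. As $z_j\to\infty$, the duration tends to $0$ in $\q$-probability. So the factor tends to the probability that a Brownian motion with drift $1/2$, started at $\log u_j$, hits $\log(2u_j)$ before $\log b_j^{-\delta}$. This probability is
$$
1-\frac{b_j^{-\delta}}{2u_j-b_j^{-\delta}}>1-b_j^{-\rho}.
$$
During a fall in case (I), the $\q$-drift of $L$ is $(1/2+\chi_i-kp/Z)Z^2$. By \eqref{fall}, the bracket tends to $1/2-2k/\delta=-a/2$. In the same way, the factor tends to
$$
1-\frac{(2u_j)^a-u_{j+1}^a}{1-u_{j+1}^a}>1-2^ab_j^{-\rho}.
$$
During a fall in case (II),
$$
\int_\tau^{\tau'}\kappa\,dt\le\int_0^{2u_j}\Big(\frac{2ku}\alpha\Big)^k\frac{du}u\le Ku_j^k\le Kb_j^{-\rho}.
$$
This proves \eqref{mass}.

\medskip
{\it Step 3: the admissible value is $u_1$.} By Proposition \ref{prop:ext}, $\inf_\cA J\ge e^{L_0}=u_1$. For the converse, take an associated strategy and change it during the falls of all cycles $n\ge j$: use $p=0$ in case (I) and $c=1$ in case (II). Call the result $s^j$. Its portfolio is bounded and $c-\te$ is bounded from above, with bounds depending on $j$. So $\sup_tD_t$ is integrable.

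The process $A$ vanishes outside the modified falls. We claim that the conditional expectation of $\int UA\,dt$ over the fall of cycle $n\ge j$ is at most $Ku_n^2$. In case (II), this holds because $A=k$, $U\le2u_n$ and the duration is at most $2u_n/\alpha$. In case (I), $U\le1$ and $A=\chi_iZ^2$ with $i=i_n$. By \eqref{fall} and optional stopping, the expectation is at most
$$
\frac{\chi_i}{1/2-\chi_i}\log\frac{2u_n}{u_{n+1}},
$$
and we choose $i_n$ so large that this is at most $u_n^2$.

From $\tau_j$ until the failure, $p=0$ and $c-\te\le K$, so $D\le KD_{\tau_j}$ with $K$ independent of $j$. Up to $\tau_j$, the process $S$ is a supermartingale, so $\E[D_{\tau_j}1_{E_j}]\le u_1/u_j$. Now \eqref{ver} gives
$$
J(s^j)\le u_1+K\frac{u_1}{u_j}\sum_{n\ge j}2^{j-n}u_n^2\le u_1(1+2Ku_j).
$$
Hence $s^j\in\cA$ and $\inf_\cA J=u_1$.

By the equality case of \eqref{ver}, an admissible strategy with cost $u_1$ would be associated with $L$. But $D_{\tau_j}=S_{\tau_j}/u_j$ on $E_j$. So by \eqref{mass}, no associated strategy is admissible, and the infimum is not attained, provided that
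\begin{equation}\label{blow}
u_j^{-1}\prod_{n<j}(1-K_2b_n^{-\rho})\to\infty.
\end{equation}

\medskip
{\it Step 4: the choice of $(b_j)$.} For (a), we may add $\log b$ to $\Phi$ and so assume that $\Phi$ is unbounded. For large $M$, put
$$
b_j=\inf\{b\ge M:2\Phi(K_1b)+2\ge j\}.
$$
If $b\ge M$ and $j=\lfloor2\Phi(K_1b)+2\rfloor$, then $b_j\le b$, and \eqref{tail} gives $\p[\xi>K_1b]\le e^{-\Phi(K_1b)}$. Furthermore,
$$
\sum_jb_j^{-\rho}=\rho\int_M^\infty\#\{j:b_j<b\}\frac{db}{b^{1+\rho}}\le\rho\int_M^\infty\big(2\Phi(K_1b)+2\big)\frac{db}{b^{1+\rho}},
$$
which tends to $0$ as $M\to\infty$. In case (II), $u_j\le b_j^{-\rho}$. So for large $M$, condition \eqref{time} holds and the products in \eqref{mass} are at least $1-\vartheta$. This implies \eqref{blow}. For an associated strategy $s$, the process $N$ is a supermartingale, and therefore
$$
u_1\ge\E[N_{\tau_j}]\ge(1-\vartheta)u_1+\E[N_T1_{E_j^c}].
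$$
Letting $j\to\infty$ gives $J(s)\le\vartheta u_1$. By Proposition \ref{prop:ext}, $\underline L_0<\overline L_0$.

For (b), take $b_j=(Mj)^{1/\rho}$ with $M$ large. By \eqref{tail}, $\xi^\rho$ has a finite exponential moment. One has $u_j=(Mj)^{-1/a}$. In case (II) with $\delta<2$, this satisfies \eqref{time} because $a=k<1$. The product in \eqref{blow} is at least $(ej)^{-2K_2/M}$, so \eqref{blow} holds for $M>2aK_2$.
\end{proof}

\begin{example}\rm
For general constraints, the exponent $\max\{\rho_C,\rho_P\}$ equals $\rho_C=\delta-1$ if $\delta\le2$ and $\rho_P$ if $\delta\ge2$. So Theorem \ref{thm:neg}(b) applies to it for every $\delta>1$. It increases with $\delta$, equals $1$ at $\delta=2$ and equals $2$ at $\delta=2+2/\sqrt3$. Hence a finite exponential moment of $\xi$ guarantees an optimal admissible strategy in all models of Section \ref{sec:model} if and only if $\delta<2$. A finite exponential moment of $\xi^2$ does so if and only if $\delta<2+2/\sqrt3\approx3.15$. If consumption is unconstrained and $\delta\le4/3$, it is enough that $\E[\exp(\xi^\eps)]<\infty$ for some $\eps>0$.
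\end{example}

\section{Conclusion}\label{sec:concl}

For bounded income, convexity of the constraints enters the results of \cite{CH} only through uniqueness of the optimal strategy. For unbounded income and $\delta>1$, it also decides which tails are compatible with existence. The exponents \eqref{rho} can be traced to three estimates. An income rate of at most $b$ cannot lower the cost below order $b^{-\delta}$. A nearest point in a closed set containing $0$ can be twice as large as the point that is projected, which leads to $1+a=4k/\delta$ and to the threshold $\delta=4/3$. Finally, a gap in the consumption set can raise optimal consumption from order $e^{-L/\delta}$ to order $e^{-L}$, which leads to $a=\min\{1,k\}$.

Our conditions are sharp as conditions on the tail of $\xi$. Additional structure, such as Markovian income dynamics, may allow heavier tails. The consumption set in case (II) is stochastic, and we have not determined the exponent for constant sets. Two borderline questions also remain. If the critical exponent is $0$, we have shown that every positive exponent suffices, but not that the tail condition can be dropped. If $P$ is convex, $C$ is general and $\delta\ge2$, we do not know whether a single, arbitrarily small $\lambda$ suffices in Theorem \ref{thm:pos}(b) with $\rho=\rho_C$. The assumptions that $\delta>1$ and that $\te$ is bounded from below provide the upper bound on $L$ used throughout, so other cases would need different estimates.

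\end{document}
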